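# CONVEX MERIT FUNCTIONS AND MESH INDEPENDENCE FOR MONOTONE EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of evaluating merit functions for the equation $T(x)=0$, where $T$ is a cocoercive operator on a Banach space, with $T(0)=0$, accessed through its values and through exact proximal steps. We consider any rule which assigns to each $\frac12$-cocoercive operator a nonnegative quasiconvex function bounded by a fixed modulus of the residual. Suppose that the space is infinite dimensional and that the rule can be evaluated to each accuracy with a bounded number of queries. We prove that then, for *every* $1$-cocoercive operator, the merit function has a minimizing sequence which stays away from the origin. For $1$-cocoercive gradients this remains true even if the rule is only defined on operators which are cyclically monotone of a given finite order. In a separable Hilbert space, some rule with bounded cost controls the residual of a given linear $1$-cocoercive operator if and only if the operator is compact. In $\mathbb R^n$, for strongly monotone operators with fixed constants, cutting planes are optimal among all such rules, up to constants and logarithmic terms in the exponent of the cost.

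**Key words.** Monotone operators, merit functions, mesh independence, Banach spaces, oracle complexity.

**AMS subject classifications.** 47H05, 90C25, 90C33, 90C60.

## 1 Introduction

Let $B$ be a real Banach space and let $T:B\to B^*$ be monotone and continuous. We are concerned with the equation

$$T(x)=0. \tag{1.1}$$

If $T$ is the gradient of a convex function, (1.1) amounts to minimizing that function. Otherwise one may look for a substitute: a convex *merit function* which is small exactly when the residual $\|Tx\|$ is small.

Da Silva and Svaiter [8] analyzed an inexact proximal method with Bregman distances in reflexive spaces. One of their reasons for working in infinite dimension was the Mesh Independence Principle [1], according to which the behavior of a good method should survive refinement of the discretization. They also showed that each proximal subproblem is the minimization of a convex merit function. It is built from the enlargement $T^\varepsilon$ of [5], through

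$$\lambda_T(x,v)=\inf\{\varepsilon\ge0\mid v\in T^\varepsilon(x)\}=\sup_{y\in B}\langle v-Ty,y-x\rangle .$$

The underlying fact is the convexity of the Fitzpatrick function $\lambda_T(x,v)+\langle v,x\rangle$, see [10, 7]. For (1.1) itself, the same fact gives the convex function

$$G_T(x)=\inf_{v\in B^*}\big\{\lambda_T(x,v)+\langle v,x\rangle+3\|v\|\big\}. \tag{1.2}$$

If $T$ is $2$-Lipschitz and $T(0)=0$, then

$$\|Tx\|^2/8\le G_T(x)\le5\|Tx\|\qquad(\|x\|\le2). \tag{1.3}$$

So good convex merit functions exist in every dimension. The two themes of [8] lead to the following question. Can some such function, however it is constructed, be evaluated at a cost independent of the mesh?

The familiar merit functions have only one of the two properties. The residual and the regularized gap function [11] are cheap, but in general not convex. The dual gap function [3] is convex, but its value is defined by a global maximization, and it is usually replaced by cutting planes or bundles [16, 6]. Tractable convex reformulations are known for operators with special structure [12]. The difficulty does not lie in solving (1.1): in Hilbert spaces, a number of extragradient steps independent of the dimension produces a small residual [14]. Hardness results for Minty problems without monotonicity are given in [2]. We know of no published lower bound which covers arbitrary convex merit functions for monotone equations.

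The aim of this work is to answer the question in the negative, for each operator separately and not only in the worst case. We consider rules $T\mapsto F_T$ on the $\frac12$-cocoercive operators vanishing at $0$, where $F_T\geq0$ is quasiconvex and bounded by a fixed modulus of the residual. No formula, and no relation with enlargements, is assumed. We prove the following.

* If $B$ is infinite dimensional and the rule is mesh independent, then for every $1$-cocoercive $T$ there are points with $\frac12\le\|x^k\|\le1$ and $F_T(x^k)\to0$ (Corollary 4.4). Thus the rule gives no error bound even for the identity of a Hilbert space.
* In the Hilbert case, restricting the rule to $N$-cyclically monotone operators removes the obstruction if and only if $N=\infty$ (Theorem 5.1).
* For a linear $1$-cocoercive $T$ on a separable Hilbert space, some mesh independent rule controls the residual of $T$ if and only if $T$ is compact (Theorem 5.2).
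* In $\mathbb R^n$, normalize the rule by $F_T(x)\le\|Tx\|$ and fix a modulus of strong monotonicity. To have $F_T\ge\delta$ on the unit sphere for one strongly monotone $1$-cocoercive $T$, with $\delta$ small and an evaluation error of order $\delta/\log^2(1/\delta)$, the logarithm of the cost must be of order $\delta n$, up to logarithmic terms. Cutting planes attain this order (Theorem 5.3).

We use the oracle model of Nemirovski and Yudin [15]. The closest argument known to us is that of Kornowski and Shamir [13] on the smoothing of Lipschitz functions. From it we take the idea of hiding a random direction from an algorithm which is run at many nearby points. Their theorem assumes a form of translation invariance and a bound on the distance of the queries, which we do not need. The main task here is to deform an arbitrary given operator so that a prescribed point becomes an approximate zero, while preserving monotonicity and hiding each stage of the deformation.

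## 2 Theoretical preliminaries

We write $|\cdot|$ for the Euclidean norm and $S$ for the unit sphere of $\mathbb R^n$, with its uniform probability measure. Also, $t_+=\max\{t,0\}$ and $U=\{x\in B\mid\|x\|\le2\}$.

For $\beta>0$, let $\mathcal C_\beta$ be the set of maps $T:B\to B^*$ which satisfy $T(0)=0$ and are *$\beta$-cocoercive*:

$$\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2\qquad(x,y\in B).$$

These maps are $1/\beta$-Lipschitz and maximal monotone. Put $\mathcal C=\mathcal C_{1/2}$. In a Hilbert space, $\mathcal C_1$ consists of the proximal residuals $I-(I+A)^{-1}$ of all maximal monotone operators $A$ with $0\in A(0)$. Our lower bounds apply a fortiori to rules defined on any class larger than $\mathcal C$.

An operator is *$N$-cyclically monotone* if

$$\sum_{i=1}^N\langle Tx_i-Tx_{i+1},x_i\rangle\ge0\qquad\text{whenever }x_{N+1}=x_1 .$$

Let $\mathcal C^N$ be the set of such members of $\mathcal C$, so that $\mathcal C^2=\mathcal C$. By Rockafellar's theorem [17], $\mathcal C^\infty=\bigcap_N\mathcal C^N$ consists of the gradients of convex functions which belong to $\mathcal C$. We shall use the standard inequality

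$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac1{2L}\|\nabla g(y')-\nabla g(y)\|^2 \tag{2.1}$$

for convex $g$ with $L$-Lipschitz gradient. It follows from the descent lemma at $y'$, applied to $g-\langle\nabla g(y),\cdot\rangle$.

**Definition 2.1** *Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$. A* merit rule *with modulus $\omega$ on a class $\mathcal D\subseteq\mathcal C$ assigns to each $T\in\mathcal D$ a quasiconvex function $F_T:U\to\mathbb R_+$ such that*

$$F_T(x)\le\omega(\|Tx\|)\qquad(x\in U). \tag{2.2}$$

*The rule* controls the residual *of $T$ if $x^k\in U$ and $F_T(x^k)\to0$ imply $Tx^k\to0$.*

For example, (1.2) is a merit rule on $\mathcal C$ which controls every residual. The upper bound in (1.3) follows by taking $v=Tx$. For the lower bound, note that $G_T$ dominates the dual gap function, and that

$$\sup_{\|y\|\le3}\langle Ty,x-y\rangle\ge\|Tx\|^2/8\qquad(T\in\mathcal C,\ x\in U). \tag{2.3}$$

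To obtain (2.3), take $y=x-\frac14\|Tx\|d$, where $\|d\|=1$ and $\langle Tx,d\rangle$ is arbitrarily close to $\|Tx\|$.

An *algorithm* receives $x\in U$ and a random seed, makes at most $Q$ adaptive queries, and returns a number. A query asks either for the pair $(y,Ty)$ at a chosen $y\in B$, or for the exact solution $(y,v)$ of a solvable proximal system

$$v=Ty,\qquad cv+\nabla f(y)-\nabla f(p)=0. \tag{2.4}$$

The algorithm chooses $p\in B$, $c>0$ and the strictly convex Gateaux differentiable function $f$. The solution of (2.4) is unique. All other computation is free. Every query used to obtain a value is counted, including any preprocessing of $T$.

As usual, answers and output are assumed jointly measurable in the seed and in the parameter of the finite dimensional families of inputs used below. No measurability is required of the rule.

**Definition 2.2** *An algorithm* evaluates *a rule with accuracy $\varepsilon\geq0$ if, for every $T\in\mathcal D$ and $x\in U$, its output is within $\varepsilon$ of $F_T(x)$ with probability at least $2/3$. The rule is* mesh independent *if for each $\varepsilon>0$ there is such an algorithm with a finite $Q$.*

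Let $A(T,x)$ denote the lower median of the output.

**Lemma 2.3** *Suppose that an algorithm evaluates $F$ with accuracy $\varepsilon$. Take $V,W\in\mathcal D$ and $x\in U$. If, with probability at least $9/10$, all answers in the run on $(V,x)$ lie in the graph of $W$, then*

$$|A(V,x)-F_W(x)|\le\varepsilon .$$

*In particular this holds for $W=V$.*

*Proof.* On the stated event the runs on $(V,x)$ and $(W,x)$ coincide, by induction on the queries and uniqueness of each answer. So the output on $(V,x)$ is within $\varepsilon$ of $F_W(x)$ with probability at least $2/3-1/10>1/2$. ■

Two geometric facts will be needed. First, if $e\in S$ and $\theta$ is uniform on the unit sphere of $e^\perp$, then by [4, Lemma 2.2]

$$\mathbb P\big(|\langle w,\theta\rangle|>s|w|\big)\le2\exp\big(-(n-1)s^2/2\big)\qquad(w\in\mathbb R^n,\ 0<s\le1/2). \tag{2.5}$$

Second, by Dvoretzky's theorem [9], for each $n$ there is $D(n)$ such that every normed space $X$ with $\dim X\ge D(n)$ admits a linear map $J:\mathbb R^n\to X$ with

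$$|z|/2\le\|Jz\|\le|z|. \tag{2.6}$$

## 3 Deformations of a monotone operator

In this section $T\in\mathcal C_1$, $n\ge3$, and $J:\mathbb R^n\to B$ is linear with $\|J\|\le1$. We call $K:\mathbb R^n\to\mathbb R^n$ *admissible* if it is continuous, $K(0)=0$, and $K+\frac12I$ is monotone. We deform $T$ by adding $JKJ^*$ to its inverse.

**Lemma 3.1** *If $K$ is admissible, then*

$$\{(y+JK(J^*Ty),\,Ty)\mid y\in B\} \tag{3.1}$$

*is the graph of an operator $T[K]\in\mathcal C$. If $K'$ is also admissible, then every point $(x,v)$ of this graph with $K(J^*v)=K'(J^*v)$ lies in the graph of $T[K']$.*

*Proof.* Two points $(x,v)$, $(x',v')$ of (3.1) satisfy

$$\langle v-v',x-x'\rangle\ge\|v-v'\|^2-\tfrac12|J^*(v-v')|^2\ge\tfrac12\|v-v'\|^2, \tag{3.2}$$

and $(0,0)$ is one of its points. To see that every $x\in B$ is in the domain, we need a fixed point of the continuous map $k\mapsto K(J^*T(x-Jk))$ on $\mathbb R^n$.

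Suppose that $k=tK(J^*v)$, where $t\in[0,1]$ and $v=T(x-Jk)$. Then $(x,v)$ belongs to the set (3.1) of the admissible map $tK$. Comparing with $(0,0)$ in (3.2) gives $\|v\|\le2\|x\|$. So all such $k$ lie in a bounded set, and the Leray–Schauder theorem gives a fixed point. The last assertion is immediate from (3.1). ■

Take $\rho\in(0,1)$ and an integer $\ell\ge9$, and put

$$\alpha=1/\ell,\qquad m=\ell^2 .$$

For an orthonormal pair $(e,\theta)$ in $\mathbb R^n$, define

$$e(\varphi)=\cos\varphi\,e+\sin\varphi\,\theta,\qquad\theta(\varphi)=-\sin\varphi\,e+\cos\varphi\,\theta .$$

For $i\in\{-1,0,1\}$, let $e_i=e(i\alpha)$ and $\theta_i=\theta(i\alpha)$. We say that $w\in\mathbb R^n$ is *$i$-flat* if

$$|\langle w,\theta_i\rangle|\le\alpha\rho|w|/8 .$$

A *chain* for $T$ in $\mathcal D$, with parameters $(\ell,\rho,\eta)$, is a family of admissible maps $K_{j,e}$, for $0\le j\le m$ and $e\in S$, which depends continuously on $e$, satisfies $T[K_{j,e}]\in\mathcal D$, and has the following properties.

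**C1** $K_{0,e}=0$.

**C2** $\|T[K_{m,e}](rJe)\|\le\eta$ for $1\le r\le2$.

**C3** For each $j<m$ and each orthonormal pair $(e,\theta)$ there is an admissible $K$ such that $T[K]\in\mathcal D$ and

$$K(w)=K_{j+|i|,e_i}(w)\qquad\text{whenever }i\in\{-1,0,1\}\text{ and }w\text{ is }i\text{-flat}.$$

Condition **C3** provides one operator which looks like stage $j$ from the direction $e_0$, and like stage $j+1$ from the directions $e_{\pm1}$. We now build the functions which interpolate between these three directions.

Fix $(e,\theta)$. Let $\mathbf 1(\varphi)$ be $1$ if $\alpha/4\le|\varphi|\le3\alpha/4$ and $0$ otherwise. Let $R=2\cos(\alpha/4)\in[1,2]$, and define

$$u(\varphi)=e+R\int_0^\varphi\mathbf 1(s)\theta(s)\,ds,\qquad\psi(\varphi)=\frac2\alpha\Big|\int_0^\varphi\mathbf 1(s)\,ds\Big|\in[0,1].$$

For $w\in\mathbb R^n$, write its projection on the plane of $e$ and $\theta$ as $z=|z|e(\varphi)$, with $\varphi\in(-\pi,\pi]$ and with $\varphi=0$ if $z=0$. We regard $u$ and $\psi$ as functions of $w$, and set

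$$\sigma(w)=\langle w,u\rangle,\qquad Z=\{w\mid z\in(-\infty,0]\,e\}.$$

Outside $Z$, the angle $\varphi$ is smooth and $\nabla\varphi=\theta(\varphi)/|z|$.

**Lemma 3.2** (i) *We have $|u|\le1+\alpha$. The function $\sigma$ is continuous, and $\sigma\le0$ on $Z$. Outside $Z$ we have $\nabla\sigma=u$ and, almost everywhere,*

$$\nabla^2\sigma=\frac{R\,\mathbf 1(\varphi)}{|z|}\,\theta(\varphi)\theta(\varphi)^{\mathsf T}.$$

(ii) *Let $w\ne0$ be $i$-flat. Then either $u=e_i$ and $\psi=|i|$ at $w$, or both $\sigma(w)$ and $\langle w,e_i\rangle$ are smaller than $\rho|w|$.*

*Proof.* Since

$$R\big(e(3\alpha/4)-e(\alpha/4)\big)=2\sin(\alpha/2)\,\theta(\alpha/2)=e_1-e_0,$$

we have $u=e_1$ for $\varphi\ge3\alpha/4$. Similarly $u=e_{-1}$ for $\varphi\le-3\alpha/4$, and clearly $u=e_0$ for $|\varphi|\le\alpha/4$. Each of the two arcs traced by $u$ has length at most $\alpha$. Hence $|u|\le1+\alpha$ and $|u-e_i|\le2\alpha$.

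We have $|\sigma|\le2|z|$, and the limits of $\sigma$ as $\varphi\to\pm\pi$ both equal $-|z|\cos\alpha$. This gives continuity and the sign on $Z$. The derivative formulas follow from $\langle w,\theta(\varphi)\rangle=0$.

For (ii), suppose first that $\langle w,e_i\rangle\ge\rho|w|/2$. Then $|\varphi-i\alpha|\le\arctan(\alpha/4)\le\alpha/4$, so $u=e_i$ and $\psi=|i|$. Otherwise, use $0<\langle u,e_i\rangle\le1+\alpha$ and $|\langle u,\theta_i\rangle|\le2\alpha$ to get

$$\sigma(w)\le\Big(\frac{1+\alpha}2+\frac{\alpha^2}4\Big)\rho|w|<\rho|w|.\qquad■$$

**Proposition 3.3** *Let $\rho\in(0,1)$ and*

$$\ell=\lceil8\log(1+2/\rho^2)\rceil. \tag{3.3}$$

*Then $T$ has a chain in $\mathcal C$ with $\eta=3\rho$. If, for some $\mu>0$,*

$$\langle T(J\zeta),J\zeta\rangle\ge\mu|\zeta|^2\qquad(\zeta\in\mathbb R^n), \tag{3.4}$$

*then one may also take $\eta=6\rho^2/\sqrt\mu$.*

*Proof.* Note that $\ell\ge9$. Put $M=2/\rho^2$ and $t_j=\exp(j\alpha/8)-1$, so that $t_0=0$ and $t_m\ge M$. Define

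$$K_{j,e}(w)=\Big(\min\big\{M(\langle w,e\rangle-\rho|w|),\ t_j\langle w,e\rangle\big\}\Big)_+\,e .$$

Condition **C1** is clear. For **C3**, set

$$\tau=\exp\big((j+\psi)\alpha/8\big)-1,\qquad k=\Big(\min\big\{M(\sigma-\rho|w|),\ \tau\sigma\big\}\Big)_+,\qquad K=ku .$$

The agreement at flat vectors follows from Lemma 3.2(ii). We check that $K$ is admissible.

The map $K$ vanishes near each point of $Z\setminus\{0\}$, and $|K(w)|=O(|w|)$. So it is continuous, and locally Lipschitz outside the origin. Take a unit vector $h$ and put $a=\langle u,h\rangle$ and $b=\langle\theta(\varphi),h\rangle$. Almost everywhere,

$$\langle DK\,h,h\rangle=\langle\nabla k,h\rangle\,a+\frac{kR\,\mathbf 1(\varphi)}{|z|}\,b^2. \tag{3.5}$$

Two locally Lipschitz functions have equal gradients almost everywhere on the set where they coincide. So there are three cases.

Where $k=0$, (3.5) vanishes. Where $k=M(\sigma-\rho|w|)>0$, it is at least

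$$Ma^2-M\rho|a|\ge-M\rho^2/4=-1/2 .$$

Where $k=\tau\sigma>0$, put $q=\mathbf 1(\varphi)\sigma/|z|\in[0,1+\alpha]$. As $|d\tau/d\varphi|=\mathbf 1(\varphi)(1+\tau)/4$ and $R\ge1$, (3.5) is at least

$$\tau\Big(a^2+qb^2-\frac q4|ab|\Big)-\frac q4|ab|\ge-\frac{(1+\alpha)^2}4\ge-\frac12 .$$

Integrating along almost every segment and using continuity, we conclude that $K+\frac12I$ is monotone. The same calculation with constant $u$ and $\tau$ shows that $K_{j,e}$ is admissible.

It remains to prove **C2**. Let $v=T[K_{m,e}](rJe)$, which we may assume nonzero. Put $w=J^*v$ and $a=\langle w,e\rangle$. Since $t_m\ge M$, (3.1) gives

$$v=T(sJe),\qquad s=r-M(a-\rho|w|)_+ .$$

Cocoercivity yields $sa\ge\|v\|^2>0$. If $a<0$, then $s=r>0$, which is impossible. Hence $a>0$ and $0<s\le2$. From $s>0$ we get

$$a\le\rho|w|+r/M\le\rho\|v\|+\rho^2. \tag{3.6}$$

Therefore $\|v\|^2\le2\rho\|v\|+2\rho^2$, and so $\|v\|\le3\rho$.

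Under (3.4) we also have $a\ge\mu s$, whence $\|v\|^2\le sa\le a^2/\mu$. If $\rho\le\sqrt\mu/2$, this and (3.6) give $\|v\|\le2\rho^2/\sqrt\mu$. If $\rho>\sqrt\mu/2$, then $\|v\|\le3\rho\le6\rho^2/\sqrt\mu$. ■

A gradient can be deformed while keeping cyclic monotonicity of any given finite order, at the price of a longer chain.

**Proposition 3.4** *For $\rho\in(0,1)$ and $2\le N<\infty$ there is $\ell$, depending only on $\rho$ and $N$, such that every gradient $T\in\mathcal C_1$ has a chain in $\mathcal C^N$ with $\eta=5\rho$.*

*Proof.* Define

$$\chi(s)=\begin{cases}0,&s\le\rho,\\ (s-\rho)^2/(8\rho^2),&\rho\le s\le3\rho,\\ s/(2\rho)-1,&s\ge3\rho,\end{cases}\qquad P(s,t)=t\big(1+\chi(s/t)\big)\quad(t>0).$$

The function $P$ is convex and $P(s,t)\ge s/(2\rho)$. Its partial derivatives are locally Lipschitz and lie in $[0,1/(2\rho)]$ and $[0,1]$, respectively. Its second derivatives are bounded by $C(\rho)/t$. Put

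$$\nu(w)=P(\sigma(w),|w|),\quad\nu(0)=0,\qquad\Phi(w)=\big(\nu(w)^2-|w|^2\big)/8 .$$

Where $\sigma<\rho|w|$ we have $\nu=|w|$. Elsewhere $|z|\ge\rho|w|/2$, so the Hessians of $\sigma$ and $|w|$ are positive semidefinite, with norm at most $4/(\rho|w|)$. By the chain rule, the Hessian of $\nu^2$ is almost everywhere positive semidefinite and bounded in terms of $\rho$ alone. Its gradient is continuous, and locally Lipschitz outside the origin. Thus $\nu^2$ is convex, and $\nabla\Phi$ is Lipschitz with a constant $L$ depending only on $\rho$.

The same holds for the function $\Phi_e$ obtained by replacing $\sigma$ with $\langle\cdot,e\rangle$. Define

$$K_{j,e}=\frac jm\nabla\Phi_e,\qquad K=\frac{j+\psi}m\nabla\Phi .$$

Condition **C1** is clear, and Lemma 3.2(ii) gives the agreement required in **C3**. We can write

$$K=\nabla\Psi-\tfrac14I+E,\qquad\Psi=\frac{j\nu^2+(m-j)|w|^2}{8m},\qquad E=\frac\psi m\nabla\Phi ,$$

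where $\Psi$ is convex. Where $\nabla\Phi\ne0$ we have $|\nabla\psi|\le4/(\alpha\rho|w|)$. So $E$ is Lipschitz with constant at most

$$\frac Lm+\frac{4L}{m\alpha\rho}\le\frac{5L}{\rho\ell}.$$

Choose $\ell\ge9$ so that this is at most $1/(4N)$. Then $K$ is admissible.

Take a cycle of $N$ points $(x_i,v_i)$ in the graph of $T[K]$. Write $w_i=J^*v_i$ and $x_i=y_i+JK(w_i)$ with $v_i=Ty_i$, and let $d_i=w_i-w_{i+1}$. Summing (2.1) around the cycle gives

$$\sum\langle v_i-v_{i+1},y_i\rangle\ge\tfrac12\sum\|v_i-v_{i+1}\|^2\ge\tfrac12\sum|d_i|^2 .$$

Moreover, $\sum\langle\nabla\Psi(w_i),d_i\rangle\ge0$ and $\sum\langle w_i,d_i\rangle=\frac12\sum|d_i|^2$. Finally,

$$\Big|\sum\langle E(w_i),d_i\rangle\Big|=\Big|\sum\langle E(w_i)-E(w_1),d_i\rangle\Big|\le\frac1{4N}\Big(\sum|d_i|\Big)^2\le\frac14\sum|d_i|^2 .$$

Hence $\sum\langle v_i-v_{i+1},x_i\rangle\ge(\frac12-\frac18-\frac14)\sum|d_i|^2\ge0$, that is, $T[K]\in\mathcal C^N$. The same argument with $E=0$ applies to $K_{j,e}$.

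For **C2**, let $v=T[K_{m,e}](rJe)$, $w=J^*v$ and $a=\langle w,e\rangle$. Then $rJe=y+J\nabla\Phi_e(w)$ with $v=Ty$. Pair this equality with $v$. Since $\Phi_e\ge0$ is positively homogeneous of degree two, we obtain $a\ge0$ and

$$2a\ge ra=\langle v,y\rangle+2\Phi_e(w)\ge\frac34\|v\|^2+\frac{a^2}{16\rho^2}.$$

Therefore $\frac34\|v\|^2\le16\rho^2$, and $\|v\|\le5\rho$. ■

## 4 Complexity analysis

At the end of a chain the merit function is small, by (2.2). We now show that quasiconvexity carries this bound back to the original operator, unless the algorithm makes enough queries to detect a random direction.

**Proposition 4.1** *Let $T$, $n$ and $J$ be as in Section 3, and suppose that $T$ has a chain in $\mathcal D$ with parameters $(\ell,\rho,\eta)$. Let $F$ be a merit rule on $\mathcal D$ with modulus $\omega$, evaluated with accuracy $\varepsilon$ by $Q$ queries. Then*

$$F_T(Je)\le\omega(\eta)+(2\ell^2+2)\varepsilon \tag{4.1}$$

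*for all $e\in S$ outside a set of measure at most*

$$60\cdot2^{\ell^2}\,Q\,\exp\Big(-\frac{(n-1)\rho^2}{128\,\ell^2}\Big). \tag{4.2}$$

*Proof.* Let $r_j=(\cos\alpha)^{-j}$. By Bernoulli's inequality, $(\cos\alpha)^m\ge1-m\alpha^2/2=1/2$. So $1\le r_j\le2$ for $j\le m$. Put

$$V_{j,e}=T[K_{j,e}],\qquad x_{j,e}=r_jJe\in U,\qquad A_j(e)=A(V_{j,e},x_{j,e}),$$

and denote the exponential in (4.2) by $\Gamma$.

Fix $j<m$ and choose the orthonormal pair $(e,\theta)$ uniformly at random. Each pair $(e_i,\theta_i)$ is again uniform. Thus, given $e_i$ and the seed, $\theta_i$ is uniform on the unit sphere of $e_i^\perp$.

The run on $(V_{j+|i|,e_i},x_{j+|i|,e_i})$ depends only on $e_i$ and the seed. Say that it *fails* if, for one of its answers $(y,v)$, the vector $J^*v$ is not $i$-flat. By (2.5), the probability of failure, over the pair and the seed, is at most $2Q\Gamma$.

Call $(e,\theta)$ *good* if each of its three runs fails with probability at most $1/10$ over the seed. By Markov's inequality, the pairs which are not good have measure at most $60Q\Gamma$.

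For a good pair, take $K$ from **C3** and let $W=T[K]$. By Lemma 3.1, all answers in a run which does not fail lie in the graph of $W$. Lemma 2.3 then gives

$$|A_{j+|i|}(e_i)-F_W(x_{j+|i|,e_i})|\le\varepsilon\qquad(i=-1,0,1).$$

Since $e_1+e_{-1}=2\cos\alpha\;e_0$, the point $x_{j,e_0}$ is the midpoint of $x_{j+1,e_1}$ and $x_{j+1,e_{-1}}$. By quasiconvexity of $F_W$,

$$A_j(e_0)\le\max\{A_{j+1}(e_1),A_{j+1}(e_{-1})\}+2\varepsilon. \tag{4.3}$$

Let $\pi_j$ be the measure of the set of $e\in S$ with

$$A_j(e)>\omega(\eta)+(2(m-j)+1)\varepsilon .$$

By **C2**, (2.2) and Lemma 2.3, $\pi_m=0$. By (4.3), $\pi_j\le2\pi_{j+1}+60Q\Gamma$. Hence $\pi_0\le60\cdot2^mQ\Gamma$. Finally, **C1** gives $V_{0,e}=T$, so $F_T(Je)\le A_0(e)+\varepsilon$. ■

Propositions 3.3 and 4.1 together give our main estimate.

**Theorem 4.2** *Let $F$ be a merit rule on $\mathcal C$ with modulus $\omega$, evaluated with accuracy $\varepsilon$ by $Q$ queries. Let $n\ge3$, let $J:\mathbb R^n\to B$ be linear with $\|J\|\le1$, let $\rho\in(0,1)$, and define $\ell$ by (3.3). Then for every $T\in\mathcal C_1$,*

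$$F_T(Je)\le\omega(3\rho)+(2\ell^2+2)\varepsilon$$

*for all $e\in S$ outside a set of measure at most (4.2). If $T$ satisfies (3.4), then $\omega(3\rho)$ may be replaced by $\omega(6\rho^2/\sqrt\mu)$.*

The next statement applies both to infinite dimensional spaces and to their discretizations.

**Theorem 4.3** *Consider either of the following situations:*

(a) *$\mathcal D=\mathcal C$ and $T\in\mathcal C_1$;*

(b) *$\mathcal D=\mathcal C^N$ with $2\le N<\infty$, and $T\in\mathcal C_1$ is a gradient.*

*Given $\omega$ and $\delta>0$, there is $\varepsilon>0$, and for each $Q$ there is an integer $D$, with the following property. If a merit rule on $\mathcal D$ with modulus $\omega$ is evaluated with accuracy $\varepsilon$ by $Q$ queries, then every subspace $X\subseteq B$ with $\dim X\ge D$ contains a point $x$ with*

$$1/2\le\|x\|\le1,\qquad F_T(x)\le\delta .$$

*The numbers $\varepsilon$ and $D$ may depend on $N$, but not on $B$, $T$ or the rule.*

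*Proof.* Choose $\rho\in(0,1)$ with $\omega(5\rho)\le\delta/2$. Take $\ell$ from Proposition 3.3 in case (a), and from Proposition 3.4 in case (b). Let $\varepsilon=\delta/(4\ell^2+4)$. Given $Q$, choose $n\geq3$ so that (4.2) is less than $1$, and put $D=D(n)$. Now apply Proposition 4.1 to a map $J:\mathbb R^n\to X$ satisfying (2.6). ■

**Corollary 4.4** *In either situation of Theorem 4.3, let $F$ be a mesh independent merit rule on $\mathcal D$. Then every infinite dimensional subspace of $B$ contains a sequence with*

$$1/2\le\|x^k\|\le1,\qquad F_T(x^k)\to0 .$$

*In particular, if $\dim B=\infty$ and $\inf\{\|Tx\|\mid1/2\le\|x\|\le1\}>0$, then $F$ does not control the residual of $T$.*

*Proof.* Apply Theorem 4.3 with $\delta=1/k$. ■

The last assertion covers the identity of a Hilbert space. It also covers the gradient of $\|x\|_p^2/(2p-2)$ on $L^p[0,1]$ for $2\le p<\infty$, which is $1$-Lipschitz and so belongs to $\mathcal C_1$ by (2.1).

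## 5 Convex variational principles which can be evaluated

We show that the preceding results are sharp in three respects. The first concerns the class on which the rule is defined.

**Theorem 5.1** *Let $B$ be an infinite dimensional Hilbert space and let $2\le N\le\infty$. There is a mesh independent merit rule on $\mathcal C^N$ which controls the residual of the identity if and only if $N=\infty$. In that case one convex rule controls the residual of every member of the class.*

*Proof.* For finite $N$, apply Corollary 4.4. For $T=\nabla g\in\mathcal C^\infty$, take the classical potential

$$F_T(x)=g(x)-g(0)=\int_0^1\langle T(tx),x\rangle\,dt .$$

By (2.1) and convexity, $\|Tx\|^2/4\le F_T(x)\le2\|Tx\|$ on $U$. The integrand is nondecreasing, with values in $[0,8]$. So a Riemann sum with $Q$ equally spaced nodes has error at most $8/Q$. ■

The second concerns the operators for which a rule defined on all of $\mathcal C$ can be effective.

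**Theorem 5.2** *Let $B$ be a separable Hilbert space and let $T\in\mathcal C_1$ be linear. There is a mesh independent merit rule on $\mathcal C$ which controls the residual of $T$ if and only if $T$ is compact. One convex rule serves for all such compact $T$.*

*Proof.* If $T$ is not compact, the spectral theorem for $T^*T$ gives an infinite dimensional subspace on which $T$ is bounded below. Apply Corollary 4.4 to this subspace.

Conversely, let $\{y_i\}_{i\ge1}$ be dense in the ball of radius $3$. For $V\in\mathcal C$ define

$$F_V(x)=\sum_{i\ge1}2^{-i}\big(\langle Vy_i,x-y_i\rangle\big)_+ .$$

By monotonicity, $\langle Vy_i,x-y_i\rangle\le5\|Vx\|\le20$ on $U$. So $F$ is a merit rule with continuous convex values, and its first $Q$ terms give accuracy $20\cdot2^{-Q}$. By density and (2.3), $F_V(x)=0$ implies $Vx=0$.

Let $T$ be compact and suppose that $x^k\in U$ and $F_T(x^k)\to0$. Every subsequence has a further subsequence converging weakly to some $x\in U$. Weak lower semicontinuity gives $F_T(x)=0$. By compactness, $Tx^k\to Tx=0$ along that subsequence. Hence $Tx^k\to0$. ■

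The third concerns the cost in finite dimension.

**Theorem 5.3** *For $\mu\in(0,1]$ there are $\gamma,C>0$, depending only on $\mu$, with the following property. Let $B=\mathbb R^n$ be Euclidean, with $n\ge3$, and let $0<\delta\le\mu/192$. Let $\mathcal M$ be the set of $T\in\mathcal C_1$ with $\langle Ty,y\rangle\ge\mu|y|^2$ for all $y$. Consider merit rules on $\mathcal C$ with modulus $\omega(t)=t$.*

(i) *If $F_T\ge\delta$ on $S$ for at least one $T\in\mathcal M$, and $F$ is evaluated with accuracy $\gamma\delta/\log^2(1/\delta)$ by $Q$ queries, then*

$$\log Q\ge\frac{\gamma\,\delta n}{\log^2(1/\delta)}-C\log^2(1/\delta).$$

(ii) *There is a convex rule with $F_T\ge\delta$ on $S$ for every $T\in\mathcal M$, which is evaluated exactly by a deterministic algorithm with*

$$\log Q\le C\delta n+\log(3n).$$

*Proof.* For (i), apply Theorem 4.2 with $J=I$ and $\rho^2=\delta\sqrt\mu/18$. Then $6\rho^2/\sqrt\mu=\delta/3$, and $\ell$ is at most a constant times $\log(1/\delta)$. For small $\gamma$, the right side of (4.1) is at most $2\delta/3$. So the exceptional set is all of $S$, and (4.2) is at least $1$. Taking logarithms gives (i).

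For (ii), let $d=\lceil192\,\delta n/\mu\rceil\le n$ and $\kappa=\sqrt{d/(8n)}$. Split the coordinates into $\lceil n/d\rceil\le2n/d$ blocks of size at most $d$. In the unit sphere of each block choose a maximal $1$-separated set. By comparison of volumes it has at most $3^d$ points. Let $\Lambda$ be the union of these sets, so that $\Lambda$ has at most $n3^d$ points.

Each $x\in S$ has a block of norm at least $2\kappa$. The direction of this block has inner product at least $1/2$ with some $p\in\Lambda$. Hence

$$\max_{p\in\Lambda}\langle p,x\rangle\ge\kappa\qquad(x\in S). \tag{5.1}$$

Put $c=4/(\mu\kappa)$. For $T\in\mathcal C$ and $p\in\Lambda$, one query of the form (2.4) gives the solution $y_p$ of $cTy+y-p=0$. Define

$$F_T(x)=\frac13\max_{p\in\Lambda}\big(\langle Ty_p,x-y_p\rangle\big)_+ .$$

This function is convex and is computed exactly with at most $n3^d$ queries, which is the stated cost. From

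$$|y_p|^2+c\langle Ty_p,y_p\rangle=\langle p,y_p\rangle \tag{5.2}$$

we get $|y_p|\le1$. Monotonicity then gives $F_T(x)\le|Tx|$ on $U$.

If $T\in\mathcal M$, (5.2) yields $|y_p|\le1/(c\mu)=\kappa/4$. For $x\in S$ and $p$ attaining the maximum in (5.1),

$$c\langle Ty_p,x-y_p\rangle=\langle p-y_p,x-y_p\rangle\ge\kappa-2|y_p|\ge\kappa/2 .$$

Thus $F_T(x)\ge\mu\kappa^2/24=\mu d/(192n)\ge\delta$. ■

**Remark 5.4** (i) We do not know whether the factor $\log^2(1/\delta)$ in Theorem 5.3 can be removed.

(ii) The lower bounds concern merit functions for (1.1) on the classes $\mathcal C$ and $\mathcal C^N$. They do not apply to a class with a fixed condition number, where the distance to the solution is a cheap convex merit function. Nor do they affect the convergence theory of [8], whose error criterion needs only an upper bound for $\lambda_T$ at the accepted point.
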